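\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title[Global existence of $\alpha$-maxmin mean-variance equilibria]
{A sharp condition for global existence of $\alpha$-maxmin mean-variance equilibria in Heston and bounded-Sharpe-ratio markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

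\begin{abstract}
This paper determines which $\alpha$-maxmin mean-variance preferences admit a time-consistent equilibrium, for every horizon, in every Heston market and every nondegenerate diffusion factor market with bounded Sharpe ratio. Strategies and priors are wealth-independent feedbacks, of square-root growth in the Heston case, and the priors are also chosen time-consistently. An equilibrium always exists if and only if $\alpha=1$ and $\gamma\le\min\{\beta_0,\beta_Y\}$. Here $\gamma$ is the risk aversion, and $\beta_0,\beta_Y$ are the levels of ambiguity about traded and untraded risk. For bounded Sharpe ratios, $\alpha=1$ and $\gamma\le\beta_Y$ suffice, with any number of assets and factors and any correlation. For $\alpha<1$, a complex Cole--Hopf transformation reveals a topological obstruction. It gives the exact horizon up to which existence is guaranteed when the factors are uncorrelated with the stocks and the squared Sharpe ratio has a given oscillation. This horizon stays bounded as $\alpha\uparrow1$. The classification carries over to the Stackelberg reinsurance-investment game with independent light-tailed claims and deterministic treaties with bounded loadings.
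\end{abstract}
\maketitle

\section{Introduction}

The mean-variance criterion is a standard objective in reinsurance and investment. It is time-inconsistent, so one usually looks for equilibrium strategies, see \cite{BC10} and \cite{BKM17}. When the price of reinsurance is set by a reinsurer, the problem becomes a Stackelberg game, which is solved in \cite{CS19} and \cite{LY22}.

Insurers also distrust their models. \cite{M04} describes this by an entropy penalty on alternative priors. \cite{P18} develops the corresponding equilibrium theory for time-inconsistent problems. In the $\alpha$-maxmin model of \cite{GMM04}, the worst prior has weight $\alpha$ and the best prior has weight $1-\alpha$. \cite{LLX16} combine this model with the mean-variance criterion, and \cite{LLX19} treat expected utility. With constant coefficients, an equilibrium investment strategy exists for all parameters. It depends on the risk aversion $\gamma$, the ambiguity attitude $\alpha$ and the level of ambiguity $\beta_0$ only through
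\[
\Gamma=\gamma+(2\alpha-1)\beta_0 .
\]

However, much less is known under stochastic volatility. \cite{YHPW20} and \cite{GLX24} study the maxmin case in models that reduce to coupled Riccati equations, and give sufficient conditions for solvability. \cite{GLS22}, whose work is our starting point, formulate the $\alpha$-maxmin Stackelberg game under Heston's model. Their existence result requires the horizon to lie below a bound computed from the Riccati coefficients. Their numerical study finds that risk aversion, ambiguity attitude and the level of ambiguity act in similar ways. These works leave two questions. Are such restrictions caused by the method or by the preferences? And does an equilibrium exist when there is no affine structure?

Without affine structure, the equilibrium conditions form a parabolic system with quadratic growth in the gradient. Systems of this type are the main difficulty in other time-inconsistent portfolio problems in incomplete markets, see \cite{LXY23} and \cite{CLWY25}. Quadratic backward systems can fail to have a solution \citep{FR11}. Global results for large data use special structure, see \cite{BF02}, \cite{XZ18}, \cite{J22} and, for a two-player game, \cite{W26}. To our knowledge, such structure has not been identified for robust mean-variance preferences.

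We answer both questions, for wealth-independent feedback equilibria in which the priors are also chosen time-consistently. Let $\beta_Y$ be the level of ambiguity about untraded risk. The contributions are as follows.
(1) If $\alpha=1$ and $\gamma\le\beta_Y$, an equilibrium exists for every horizon in every nondegenerate factor market with bounded Sharpe ratio. No smallness is required, and dimension and correlation are arbitrary.
(2) This fails for every $\alpha<1$. Consider markets whose factors are uncorrelated with the stocks and whose squared Sharpe ratio has oscillation at most $\Delta$. All of them have an equilibrium if the horizon is shorter than
\begin{equation}\label{Tstar}
T^*=\frac{\pi\,\Gamma^2}{\sqrt{\gamma\beta_Y}\,(\gamma+2\alpha\beta_0)\,\Delta},
\end{equation}
and for each longer horizon some smooth one-factor market among them has none.
(3) For $\alpha=1$ and feedbacks of square-root growth, an equilibrium exists in all Heston markets for all horizons if and only if $\gamma\le\min\{\beta_0,\beta_Y\}$.
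(4) Consequently, the preferences that always admit an equilibrium in these two classes of markets are exactly those with $\alpha=1$ and $\gamma\le\min\{\beta_0,\beta_Y\}$.

Two observations about the criterion drive the proofs. For (1), we find three linear combinations of the value and the expected wealth that sum to zero, each of which obeys a scalar differential inequality. This is a form of the a priori boundedness condition of \cite{XZ18}. We claim no novelty for the regularity argument that follows. It uses the weak Harnack inequality in the manner of \cite{C82}, and \cite{J22} has related estimates. For (2), the value and the expected wealth under the best prior turn out to be, up to constant factors, the real and imaginary parts of the logarithm of a complex Laplace transform. Zeros of complex caloric functions are known to cause blow-up in the complex Burgers equation \citep{PS08}. Here the same mechanism destroys the equilibrium.

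Sections 2 and 3 describe the model and the game. Section 4 characterizes equilibria. Section 5 states the main results, Section 6 compares the roles of the parameters, and Section 7 concludes. The main proofs are in the Appendices.

\section{Financial Model}

\subsection{Insurance and financial markets}
Fix a horizon $T$ and an $n$-dimensional Brownian motion $W$ under a reference measure $\mathbb P$. Write vectors as $x=(x^S,x^\perp)\in\R^m\times\R^{n-m}$ with $1\le m<n$, and identify $\R^m$ with $\R^m\times\{0\}$. Cash earns the rate $r$. There are $m$ stocks, driven by $W^S$, with invertible volatility matrix and Sharpe ratio $\lambda(Y(t))\in\R^m$. The factor $Y$ follows
\[
\dif Y(t)=b(Y(t))\dif t+\Sigma(Y(t))\dif W(t)
\]
in a connected open set $\cO\subset\R^d$. We assume that $b,\Sigma,\lambda$ are locally Lipschitz, that $\Sigma\Sigma^\top$ is positive definite at each point, and that $Y$ never leaves $\cO$. Put
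\[
\cL f=\partial_tf+b\cdot\nabla f+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2f).
\]
We consider two classes of markets.
\begin{itemize}
\item A \emph{bounded market} is one in which $\lambda$ is bounded. It is \emph{uncorrelated} if the first $m$ columns of $\Sigma$ vanish.
\item A \emph{Heston market} has $m=d=1$, $n=2$, $\cO=(0,\infty)$ and
\[
\lambda(y)=\xi\sqrt y,\qquad b(y)=\kappa(\delta-y),\qquad \Sigma(y)=\sigma\sqrt y\,(\rho_0,\rho),
\]
where $\xi,\kappa,\delta,\sigma>0$, $2\kappa\delta\ge\sigma^2$, $|\rho_0|<1$ and $\rho=\sqrt{1-\rho_0^2}$.
\end{itemize}
Wealth is measured in time-$T$ money. An investment strategy is described by its risk exposure $u\in\R^m$, so that the financial wealth satisfies
\begin{equation}\label{X}
\dif X(t)=u(t,Y(t))\cdot\big[\lambda(Y(t))\dif t+\dif W(t)\big].
\end{equation}
In a Heston market, the amount held in the stock is $e^{-r(T-t)}u/\sqrt y$.

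Claims form a Poisson random measure independent of $W$. Its L\'evy measure $\nu$ satisfies $\int_0^\infty e^{cz^2}\nu(\dif z)<\infty$ for all $c\ge0$. The insurer charges a loading $\theta>0$. The reinsurer announces a loading $\eta(t)$ in a compact interval $[\theta,\bar\eta]$, and the insurer then retains the part $a(t,z)\in[0,z]$ of a claim of size $z$. As in the solution of \cite{GLS22}, $\eta$ and $a$ are deterministic.

\subsection{Ambiguity attitudes}
A \emph{feedback} is a locally H\"older continuous function on $[0,T]\times\cO$. An $\R^n$-valued feedback $\phi$ defines a prior $\mathbb Q^\phi$ through the stochastic exponential of $-\int\phi\cdot\dif W$. Under this prior $W^\phi=W+\int\phi\,\dif s$ is a Brownian motion. We write $\E^\phi_{t,y}$ for expectation under $\mathbb Q^\phi$ given $Y(t)=y$.

\begin{Def}
A pair of feedbacks $(u,\phi)$ is \emph{admissible} if this stochastic exponential is a martingale from every initial point, and
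\[
(t,y)\mapsto\E^\phi_{t,y}\Big[\Big(\int_t^T(|u|^2+|\phi|^2+|\lambda|^2)\dif s\Big)^k\Big]
\]
is locally bounded on $[0,T]\times\cO$ for every $k\ge1$. In a Heston market we also require $|u|+|\phi|\le C(1+\sqrt y)$ for some constant $C$.
\end{Def}

A prior may also multiply $\nu$ by a deterministic function $1-\phi_Z(t,z)>0$. The insurer's levels of ambiguity about claims, traded risk and untraded risk are $\beta,\beta_0,\beta_Y>0$. Let
\[
B=\operatorname{diag}(\beta_0I_m,\beta_YI_{n-m}),\qquad \langle x,x'\rangle_B=x\cdot Bx',\qquad |x|_B^2=\langle x,x\rangle_B .
\]
The penalty per unit time is
\[
\tfrac12\phi\cdot B^{-1}\phi+\frac1\beta\int_0^\infty\big[(1-\phi_Z)\ln(1-\phi_Z)+\phi_Z\big]\nu(\dif z).
\]
The insurer has risk aversion $\gamma>0$ and ambiguity attitude $\alpha\in[\frac12,1]$, and $\hat\alpha=1-\alpha$. The reinsurer's parameters are $\beta_r,\beta_{r0},\beta_{rY},\gamma_R,\alpha_R$.

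\section{$\alpha$-Robust Stackelberg Game}

Under a given prior, the insurer evaluates terminal wealth by its mean minus $\gamma/2$ times its variance. The penalty is added for the worst prior and subtracted for the best prior, and the two results receive the weights $\alpha$ and $\hat\alpha$. The reinsurer does the same with its own parameters. Insurance gains and financial gains are independent under every prior. Each objective is therefore the sum of an insurance part and an investment part, and the two parts involve different controls.

The insurance part is the time integral of a deterministic rate, so it is optimized instant by instant. We recall its solution from \cite{GLS22}. Put $\hat z=e^{r(T-t)}z$, $\hat a=e^{r(T-t)}a$ and
\[
\Psi(x)=\frac\alpha\beta\Big(e^{\beta(x+\gamma x^2/2)}-1\Big)+\frac{\hat\alpha}\beta\Big(1-e^{-\beta(x+\gamma x^2/2)}\Big),\qquad x\ge0 .
\]
After optimizing over $\phi_Z$, the insurer's rate is $\int[(\theta-\eta)\hat z+(1+\eta)\hat a-\Psi(\hat a)]\nu(\dif z)$. The function $\Psi$ is strictly convex, with $\Psi'(0)=1$ and $\Psi'(\infty)=\infty$. Hence the best response is $\hat a=a_0(\eta)\wedge\hat z$, where $\Psi'(a_0(\eta))=1+\eta$. With $\Psi_R$ defined analogously, the reinsurer's rate is
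\[
\int_0^\infty\Big[(1+\eta)(\hat z-a_0(\eta))^+-\Psi_R\big((\hat z-a_0(\eta))^+\big)\Big]\nu(\dif z).
\]
This is continuous on $[0,T]\times[\theta,\bar\eta]$, so it has a Borel maximizer $\eta^*(t)$. Thus a Stackelberg treaty always exists.

The investment parts of the insurer's two evaluations, given $X(t)=x$, are
\begin{align*}
\ul J(t,x,y;u,\phi)&=\E^\phi_{t,y}[X(T)]-\frac\gamma2\Var^\phi_{t,y}[X(T)]+\frac12\E^\phi_{t,y}\int_t^T\phi\cdot B^{-1}\phi\,\dif s,\\
\ol J(t,x,y;u,\phi)&=\E^\phi_{t,y}[X(T)]-\frac\gamma2\Var^\phi_{t,y}[X(T)]-\frac12\E^\phi_{t,y}\int_t^T\phi\cdot B^{-1}\phi\,\dif s .
\end{align*}
An \emph{equilibrium of the game} is a Stackelberg treaty together with an investment equilibrium, defined next, for each party. The two investment problems have the same form, and we use the insurer's notation.

\section{Equilibrium Strategy and Verification Theorem}

Let $(u,\phi)$ be admissible, $\tilde u\in C_c^\infty(\cO;\R^m)$ and $\tilde\phi\in C_c^\infty(\cO;\R^n)$. For $t<T$, define
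\[
\ul D_{t,y}(u,\phi;\tilde u,\tilde\phi)=\lim_{\epsilon\downarrow0}\frac{\ul J(t,x,y;u+\tilde u\mathbf 1_{[t,t+\epsilon)},\phi+\tilde\phi\mathbf 1_{[t,t+\epsilon)})-\ul J(t,x,y;u,\phi)}{\epsilon},
\]
and define $\ol D_{t,y}$ from $\ol J$ in the same way. These limits exist by Lemma \ref{spike}.

\begin{Def}\label{eq}
A triple $(u,\ul\phi,\ol\phi)$, with $(u,\ul\phi)$ and $(u,\ol\phi)$ admissible, is an \emph{equilibrium} if the following hold for all $(t,y)\in[0,T)\times\cO$:
\begin{enumerate}
\item $\ul D_{t,y}(u,\ul\phi;0,\tilde\phi)\ge0\ge\ol D_{t,y}(u,\ol\phi;0,\tilde\phi)$ for all $\tilde\phi$;
\item $\alpha\inf_{\tilde\phi}\ul D_{t,y}(u,\ul\phi;\tilde u,\tilde\phi)+\hat\alpha\sup_{\tilde\phi}\ol D_{t,y}(u,\ol\phi;\tilde u,\tilde\phi)\le0$ for all $\tilde u$.
\end{enumerate}
When $\alpha=1$, everything that refers to $\ol\phi$ is omitted.
\end{Def}

Thus the priors, like the strategy, are optimized locally in time, in the spirit of \cite{P18}. This is what the pointwise infimum and supremum in the extended HJB equations of this literature express. A prior that is optimized once over the whole remaining horizon leads to a different problem, which we do not study.

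Throughout, $p=\Sigma^\top\nabla v$ and $q=\Sigma^\top\nabla h$, with bars matching those of $v$ and $h$. The extended HJB system is
\begin{align}
&\cL\ul v+u\cdot\lambda-\tfrac12|u+\ul p|_B^2-\tfrac\gamma2|u+\ul q|^2=0,
&&\cL\ul h+u\cdot\lambda-\langle u+\ul p,u+\ul q\rangle_B=0,\label{low}\\
&\cL\ol v+u\cdot\lambda+\tfrac12|u+\ol p|_B^2-\tfrac\gamma2|u+\ol q|^2=0,
&&\cL\ol h+u\cdot\lambda+\langle u+\ol p,u+\ol q\rangle_B=0.\label{up}
\end{align}
All four functions vanish at $t=T$, and
\begin{equation}\label{foc}
\begin{gathered}
\Gamma u=\lambda-\alpha(\beta_0\ul p^S+\gamma\ul q^S)+\hat\alpha(\beta_0\ol p^S-\gamma\ol q^S),\\
\ul\phi=B(u+\ul p),\qquad \ol\phi=-B(u+\ol p).
\end{gathered}
\end{equation}
A \emph{classical solution} is one in $C^{1,2}([0,T]\times\cO)$.

\begin{theorem}[Verification theorem and its converse]\label{ver}\leavevmode
\begin{enumerate}
\item Given an equilibrium, write $\ul J(t,x,y;u,\ul\phi)=x+\ul v(t,y)$ and $\E^{\ul\phi}_{t,y}[X(T)]=x+\ul h(t,y)$, and define $\ol v,\ol h$ likewise. These functions are a classical solution of \eqref{low}--\eqref{foc}.
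\item Given a classical solution, suppose that the pairs in \eqref{foc} are admissible. Suppose also that $\int_t^T(|p|^2+|q|^2)\dif s$ is integrable under the corresponding prior from every initial point. Then \eqref{foc} is an equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{AppA}.\end{proof}

\begin{remark}
\cite{GLS22} determine both priors from the single function $\alpha\ul v+\hat\alpha\ol v$. Their verification proof drops a term because $\ol J-\ul J$ does not depend on wealth. That difference does depend on the factor, whose drift differs under the two priors. For this reason we keep $\ul v$ and $\ol v$ separate. The issue does not arise for $\alpha=1$.
\end{remark}

\section{Equilibrium Strategies in the Stackelberg Game}

Our main result is the following classification.

\begin{theorem}\label{main}
An investment equilibrium exists for every horizon, in every bounded market and every Heston market, if and only if
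\[
\alpha=1\quad\text{and}\quad\gamma\le\min\{\beta_0,\beta_Y\}.
\]
The game has an equilibrium for all these markets and horizons if and only if, in addition, $\alpha_R=1$ and $\gamma_R\le\min\{\beta_{r0},\beta_{rY}\}$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorems \ref{bounded} and \ref{heston}(1) below. Necessity follows from Theorem \ref{seek}(3) if $\alpha<1$, and from Theorem \ref{heston}(2) if $\alpha=1$. The statement about the game then follows from Section 3.
\end{proof}

\subsection{The maxmin agent}

\begin{theorem}\label{bounded}
Let $\alpha=1$ and $\gamma\le\beta_Y$. In every bounded market and for every $T$, there is an equilibrium with
\[
|\ul v(t,y)|+|\ul h(t,y)|\le C\|\lambda\|_\infty^2(T-t),
\]
where $C$ depends only on $\gamma,\beta_0,\beta_Y$. If $\cO=\R^d$, $b$ and $\Sigma$ are bounded and Lipschitz, and $\Sigma\Sigma^\top$ is uniformly positive definite, then it is the only equilibrium with $\ul v,\ul h$ bounded.
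\end{theorem}
\begin{proof}See Appendix \ref{AppB}.\end{proof}

In a Heston market, consider the following system in the time to maturity $\tau$:
\begin{equation}\label{ric}
\begin{aligned}
A'&=-(\kappa+\rho_0\sigma\xi)A+\frac{\xi^2}{2\beta_0}-\frac{\gamma\Gamma}{2\beta_0}k^2-\frac{\rho^2\sigma^2}2(\beta_YA^2+\gamma H^2),\\
H'&=-(\kappa+\rho_0\sigma\xi)H+\gamma k^2-\beta_Y\rho^2\sigma^2AH,
\end{aligned}
\end{equation}
where $A(0)=H(0)=0$ and $k=[\xi-\beta_0\rho_0\sigma(A-H)]/\Gamma$.

\begin{theorem}\label{heston}
Let $\alpha=1$.
\begin{enumerate}
\item If $\gamma\le\min\{\beta_0,\beta_Y\}$, then in every Heston market \eqref{ric} has a solution on $[0,\infty)$, with $0\le H\le A$. For every $T$ there is an equilibrium, in which the amount held in the stock is
\[
e^{-r(T-t)}\,\frac{\xi-\rho_0\sigma[\beta_0A(T-t)+\gamma H(T-t)]}{\gamma+\beta_0}.
\]
\item If $\gamma>\min\{\beta_0,\beta_Y\}$, there is a Heston market that has no equilibrium for any sufficiently large $T$.
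\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{AppC}.\end{proof}

\subsection{The agent who gives weight to the best prior}
Let $\omega=\sqrt{\gamma\beta_Y}$. With expectation taken under $\mathbb P$, define
\[
\zeta=\frac{\beta_Y(2\Gamma+\beta_0-\gamma)}{2\Gamma^2}+\mathrm i\,\frac{\omega(\Gamma+\beta_0)}{\Gamma^2},\qquad
M(\tau,y)=\E_{0,y}\exp\Big(\zeta\int_0^\tau|\lambda(Y(s))|^2\dif s\Big).
\]
For $\Delta>0$, the horizon \eqref{Tstar} equals $\pi/(\Delta\operatorname{Im}\zeta)$.

\begin{theorem}\label{seek}
Let $\alpha<1$, and consider uncorrelated bounded markets.
\begin{enumerate}
\item If $M$ has a zero in $[0,T]\times\cO$, there is no equilibrium. If $|M|$ is bounded away from zero on this set, there is one. Every equilibrium has $u=\lambda/\Gamma$.
\item If $\sup|\lambda|^2-\inf|\lambda|^2\le\Delta$ and $T<T^*$, an equilibrium exists.
\item Let $T>T^*$, $m=d=1$, $n=2$, $\cO=\R$ and $l\ge0$. Let $\lambda$ be smooth with $l\le\lambda^2\le l+\Delta$, $\lambda^2=l$ on $(-\infty,-1]$ and $\lambda^2=l+\Delta$ on $[1,\infty)$. For all sufficiently large $N$, the market with $\dif Y=NY\dif t+\dif W^\perp$ has no equilibrium.
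\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{AppD}.\end{proof}

The market in part (3) has two persistent regimes. The zero of $M$ is forced by a winding number, so it survives small changes of the model. For instance, the factor can be made ergodic by changing its drift outside a large interval. The failure is not a moment explosion of the kind studied by \cite{AP07}, since the only candidate strategy is bounded. What ceases to exist is a time-consistent best prior.

\section{Sensitivity Analysis}

Take $\beta_0=\beta_Y$, and compare three agents with $(\alpha,\gamma,\beta_0)$ equal to $(1,1,2)$, $(1,2,1)$ and $(\frac34,1,4)$. All have $\Gamma=3$, so they hold the same portfolio when the Sharpe ratio is constant. The first has an equilibrium in all our markets for all horizons. The second has none in some Heston market, and the third has none in some bounded market, once the horizon is long enough. Hence the three parameters are not interchangeable under stochastic volatility.

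The baseline preferences of \cite{GLS22} are $\alpha=0.8$, $\gamma=0.5$ and $\beta_0=\beta_Y=4$. If the Sharpe ratio ranges over $[0,0.6]$, then $T^*\approx7.5$, which is less than their horizon $T=10$. As $\alpha\uparrow1$, $T^*$ tends to about $14.7$. At $\alpha=1$, Theorem \ref{bounded} allows every horizon.

When $\beta_0=\beta_Y$, the classification has a simple interpretation. By \eqref{low}, \eqref{up} and It\^o's formula, the processes
\[
e^{-\beta_0(X+\ul v)\pm\omega(X+\ul h)}\qquad\text{and}\qquad e^{\beta_0(X+\ol v)+\mathrm i\omega(X+\ol h)}
\]
are local $\mathbb P$-martingales, for any correlation. Whenever they are true martingales, the equilibrium value is
\[
-\frac\alpha{2\beta_0}\Big[\ln\E e^{-(\beta_0+\omega)X(T)}+\ln\E e^{-(\beta_0-\omega)X(T)}\Big]
+\frac{\hat\alpha}{\beta_0}\ln\big|\E e^{(\beta_0+\mathrm i\omega)X(T)}\big| .
\]
For $\alpha=1$ and $\gamma\le\beta_0$, this is a convex combination of exponential certainty equivalents. For $\gamma>\beta_0$, the second term penalizes large gains. For $\alpha<1$, the last term can equal $-\infty$ even when $X(T)$ is bounded.

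\section{Conclusion}

We have classified the $\alpha$-maxmin mean-variance preferences for which a feedback equilibrium exists for all horizons in all bounded and Heston markets. The agent must give full weight to the worst prior, and the risk aversion must not exceed either level of financial ambiguity. The classification concerns the two classes of markets taken together. We have not decided the case $\alpha=1$, $\gamma>\beta_Y$ for bounded markets alone, or the case $\alpha<1$ for Heston markets alone.

\appendix

\section{Proof of Theorem \ref{ver}}\label{AppA}

We treat both priors at once. Let $J$ denote $\ul J$ or $\ol J$, and let
\[
\cH(u,\phi)=u\cdot\lambda-\phi\cdot(u+p)-\tfrac\gamma2|u+q|^2\pm\tfrac12\phi\cdot B^{-1}\phi,
\]
with the upper sign for $\ul J$.

\begin{lemma}\label{eval}
Let $(u,\phi)$ be admissible, and write $J=x+v$ and $\E^\phi_{t,y}[X(T)]=x+h$. Then $v,h\in C^{1,2}([0,T]\times\cO)$, both vanish at $T$, and
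\begin{equation}\label{lin}
\cL h+u\cdot\lambda-\phi\cdot(u+q)=0,\qquad \cL v+\cH(u,\phi)=0 .
\end{equation}
Moreover, $\int_t^T(|p|^2+|q|^2)\dif s$ has all moments under $\mathbb Q^\phi$.
\end{lemma}
\begin{proof}
We use the local Feynman--Kac theorem. If $f$ is locally H\"older and $\E^\phi_{t,y}\int_t^T|f|\dif s$ is locally bounded, then $F=\E^\phi_{t,y}\int_t^Tf\dif s$ is a classical solution of $\cL F-\phi\cdot\Sigma^\top\nabla F+f=0$ with $F(T,\cdot)=0$. This follows by stopping $Y$ on leaving a ball and applying the local Schauder estimates.

The choice $f=u\cdot(\lambda-\phi)$ gives the claims for $h$. The martingale $\E^\phi[X(T)\mid\mathcal F_s]=X(s)+h(s,Y(s))$ has differential $(u+q)\cdot\dif W^\phi$. By the Doob and Burkholder--Davis--Gundy inequalities, all moments of $\int_t^T|u+q|^2\dif s$ are locally bounded in $(t,y)$. Also
\begin{equation}\label{var}
\Var^\phi_{t,y}[X(T)]=\E^\phi_{t,y}\int_t^T|u+q|^2\dif s .
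\end{equation}
Hence $v=\E^\phi_{t,y}\int_t^Tf\dif s$ with $f=u\cdot(\lambda-\phi)-\frac\gamma2|u+q|^2\pm\frac12\phi\cdot B^{-1}\phi$, which gives the equation for $v$. The martingale $v(s,Y(s))+\int_t^sf$ has differential $p\cdot\dif W^\phi$, and its terminal value has all moments. So does $\int_t^T|p|^2\dif s$.
\end{proof}

\begin{lemma}\label{spike}
We have $D_{t,y}(u,\phi;\tilde u,\tilde\phi)=\cH(u+\tilde u,\phi+\tilde\phi)-\cH(u,\phi)$, evaluated at $(t,y)$ with $p,q$ from Lemma \ref{eval}.
\end{lemma}
\begin{proof}
Mark perturbed objects by $\epsilon$. Since $\tilde\phi$ is bounded, the density of $\mathbb Q^\epsilon$ with respect to $\mathbb Q^\phi$ is bounded in every $L^k$, uniformly in $\epsilon$. By Lemma \ref{eval} and H\"older's inequality, the stochastic integrals below are martingales bounded in $L^2(\mathbb Q^\epsilon)$, uniformly in $\epsilon$. It\^o's formula for $X^\epsilon+h$ gives
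\[
X^\epsilon(T)=x+h(t,y)+\int_t^T(u^\epsilon+q)\cdot\dif W^\epsilon+\int_t^{t+\epsilon}g(s,Y(s))\dif s,
\]
where $g=\tilde u\cdot(\lambda-\phi-\tilde\phi)-\tilde\phi\cdot(u+q)$ is bounded and continuous. The last integral equals the constant $\epsilon g(t,y)$ up to $o(\epsilon)$ in $L^2(\mathbb Q^\epsilon)$. Hence
\[
\Var^\epsilon[X^\epsilon(T)]=\E^\epsilon\int_t^T|u^\epsilon+q|^2\dif s+o(\epsilon).
\]
Now compute $\E^\epsilon[X^\epsilon(T)]$ by It\^o's formula for $X^\epsilon+v$, and use \eqref{lin}. We obtain
\[
J^\epsilon-J=\E^\epsilon\int_t^{t+\epsilon}\big[\cH(u+\tilde u,\phi+\tilde\phi)-\cH(u,\phi)\big](s,Y(s))\dif s+o(\epsilon).
\]
The integrand is bounded and continuous, which proves the lemma.
\end{proof}

By Lemma \ref{spike}, condition (1) of Definition \ref{eq} says that $\ul\phi$ minimizes $\ul\cH(u,\cdot)$ and $\ol\phi$ maximizes $\ol\cH(u,\cdot)$. This is the second line of \eqref{foc}. Condition (2) then says that $u$ maximizes
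\[
u\cdot\lambda-\frac\alpha2\big(|u+\ul p|_B^2+\gamma|u+\ul q|^2\big)+\frac{\hat\alpha}2\big(|u+\ol p|_B^2-\gamma|u+\ol q|^2\big)
\]
over $\R^m$. The Hessian is $-\Gamma I_m$, so this is the first line of \eqref{foc}. Substitution in \eqref{lin} proves part (1).

In part (2), the given functions satisfy \eqref{lin}. It\^o's formula and the integrability assumption give, in turn, $\E^\phi_{t,y}[X(T)]=x+h$, then \eqref{var}, and then $J=x+v$. So they are the functions of Lemma \ref{eval}, and the previous paragraph shows that \eqref{foc} is an equilibrium.\qed

\section{Proof of Theorem \ref{bounded}}\label{AppB}

Here $\alpha=1$ and $\Gamma=\gamma+\beta_0$. We drop the bars and write \eqref{low} as $\cL v+G_v=0$, $\cL h+G_h=0$.

\emph{Step 1. Three scalar inequalities.} Put $K=u+q^S$. By \eqref{foc},
\begin{equation}\label{K}
\lambda=\beta_0(u+p^S)+\gamma K,\qquad \Gamma K=\lambda-\beta_0(p-q)^S .
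\end{equation}
The first of these identities gives
\begin{align}
G_v&=-\lambda\cdot p+\frac{|\lambda|^2}{2\beta_0}-\frac{\gamma\Gamma}{2\beta_0}|K|^2-\frac{\beta_Y}2|p^\perp|^2-\frac\gamma2|q^\perp|^2,\label{Gv}\\
G_h&=-\lambda\cdot q+\gamma|K|^2-\beta_Y\,p^\perp\cdot q^\perp .\label{Gh}
\end{align}
Subtracting the two equations in \eqref{low} and completing the square gives
\begin{equation}\label{Gd}
G_v-G_h=-\frac12|p-q|_B^2+\frac{\beta_0-\gamma}2|K|^2+\frac{\beta_Y-\gamma}2|q^\perp|^2 .
\end{equation}
With $\vartheta=\beta_0/\Gamma\in(0,1)$, we also have
\begin{equation}\label{Gs}
\begin{split}
G_h+\vartheta G_v={}&-\lambda\cdot(q+\vartheta p)+\frac{|\lambda|^2}{2\Gamma}+\frac\gamma2|K|^2\\
&-\frac{\beta_Y}{2\vartheta}|(q+\vartheta p)^\perp|^2+\frac{\beta_Y-\vartheta^2\gamma}{2\vartheta}|q^\perp|^2 .
\end{split}
\end{equation}
Define
\[
\ell_1=v-h,\qquad \ell_2=h+\vartheta v,\qquad \ell_3=-(1+\vartheta)v,\qquad z_i=\Sigma^\top\nabla\ell_i .
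\]
Let $G_i$ be the same combinations of $G_v$ and $G_h$. Since $\gamma\le\beta_Y$, the terms in $|q^\perp|^2$ in \eqref{Gd} and \eqref{Gs} are nonnegative. By \eqref{K}, $K$ is linear in $(\lambda,z_1)$. Hence \eqref{Gd}, \eqref{Gs} and \eqref{Gv} yield
\begin{equation}\label{tri}
\ell_1+\ell_2+\ell_3=0,\qquad G_i\ge-C_0(|\lambda|^2+|z_i|^2),\quad i=1,2,3,
\end{equation}
where $C_0>0$ depends only on $\gamma,\beta_0,\beta_Y$. Put $C_1=C_0\max\{1,\|\lambda\|_\infty^2\}$.

\emph{Step 2. Approximation and uniform bound.} Exhaust $\cO$ by smooth bounded domains with $\ol{\cO}_{j-1}\subset\cO_j$. Choose $\chi_j\in C_c^\infty(\cO_j;[0,1])$ equal to $1$ on $\cO_{j-1}$. Multiply both $G_v$ and $G_h$ by
\[
\frac{\chi_j(y)}{1+(|p|^2+|q|^2)/j}\in[0,1].
\]
The new nonlinearities are bounded and Lipschitz, vanish near $\partial\cO_j$, and still satisfy \eqref{tri}. The corresponding semilinear system on $[0,T]\times\cO_j$, with zero terminal and lateral data, has a classical solution \citep[Chapter VII]{LSU68}. In Steps 2--4, $\ell$ refers to this solution, and all constants are independent of $j$.

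The function $f=\ell_i+C_0\|\lambda\|_\infty^2(T-t)$ satisfies $\cL f\le C_0z_i\cdot\Sigma^\top\nabla f$. By the maximum principle, $f\ge0$. Since the $\ell_i$ sum to zero,
\begin{equation}\label{sup}
|\ell_i|\le2C_0\|\lambda\|_\infty^2(T-t).
\end{equation}
Extend $\ell$ by zero to $t>T$. The extension has a continuous gradient, and $\partial_t\ell$ and $\nabla^2\ell$ are locally bounded. Almost everywhere,
\begin{equation}\label{ineq}
\cL\ell_i\le C_1(1+|z_i|^2),\qquad |\cL\ell_i|\le C(1+|z_1|^2+|z_2|^2).
\end{equation}

\emph{Step 3. Decay of oscillation.} Let $Q_R=[t,t+R^2]\times\ol B_R(y)$ and $Q_R'=[t+2R^2,t+3R^2]\times\ol B_R(y)$, where $\ol B_R(y)$ is a closed ball. The point $y$ ranges over a fixed compact subset of $\cO$, $R$ is small and $j$ is large. The constants $c,C>0$ may depend on this compact set. We use two scalar estimates, see \citet[Chapter VII]{L96}.
\begin{itemize}
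\item[(H)] The Krylov--Safonov weak Harnack inequality. Suppose that $f\ge0$ and $\cL f\le F$ in $Q_{2R}$, for a constant $F\ge0$. If $f\ge s$ on at least one third of the measure of $Q'_R$, then $f\ge cs-CFR^2$ on $Q_R$.
\item[(G)] The interior gradient estimate $|\nabla f(t,y)|\le C\big(R^{-1}\osc_{Q_R}f+R\|\cL f\|_{L^\infty(Q_R)}\big)$.
\end{itemize}
Let $m_i(R)=\min_{Q_R}\ell_i$ and $S(R)=-\sum_im_i(R)$. On $Q_R$, the three functions $\ell_i-m_i(R)$ are nonnegative and sum to $S(R)$. In particular $\osc_{Q_R}\ell_i\le S(R)$.

Apply this observation on $Q_{2R}$. For some $i$, the function $e=\ell_i-m_i(2R)$ is at least $S(2R)/3$ on at least one third of $Q'_R$. By \eqref{ineq}, $f=1-\exp(-2C_1e)$ satisfies
\[
\cL f=2C_1\exp(-2C_1e)\,(\cL\ell_i-C_1|z_i|^2)\le2C_1^2\qquad\text{in }Q_{2R}.
\]
By \eqref{sup}, $ce\le f\le2C_1e$ there. So (H) gives $m_i(R)\ge m_i(2R)+cS(2R)-CR^2$. The other two minima do not decrease when the cylinder shrinks. Therefore
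\[
S(R)\le(1-c)S(2R)+CR^2 .
\]
Iterating and using \eqref{sup}, we find $\mu\in(0,1)$ such that $\osc_{Q_R}\ell_i\le CR^\mu$ for all $i$.

\emph{Step 4. Gradient bound.} Fix a small ball $\ol B_{r_0}(y_0)\subset\cO$ with $r_0\le1$. Let the function $(r_0-|y-y_0|)|\nabla\ell(t,y)|$ attain its maximum over $[0,T]\times\ol B_{r_0}(y_0)$ at $(t,y)$, and put $g=|\nabla\ell(t,y)|$. Suppose that the maximum is at least $2$, so that $g\ge2$. For $\epsilon\in(0,1)$, the radius $R=\epsilon/g$ is at most $(r_0-|y-y_0|)/2$. Hence $|\nabla\ell|\le2g$ on $Q_R$. By (G), \eqref{ineq} and Step 3,
\[
g\le C(R^{\mu-1}+Rg^2)=C(\epsilon^{\mu-1}g^{1-\mu}+\epsilon g).
\]
Choosing $\epsilon$ with $C\epsilon\le\frac12$ bounds $g$. Thus $\nabla\ell$ is locally bounded, uniformly in $j$.

The right-hand sides of the equations are then locally bounded, so the gradients are locally H\"older, uniformly in $j$. The local Schauder estimates now apply, up to $t=T$ because the terminal data vanish. A subsequence converges to a classical solution of \eqref{low} on $[0,T]\times\cO$ that satisfies \eqref{sup}.

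\emph{Step 5. Admissibility.} For this solution, $f=\exp(-4C_1\ell_i)$ is bounded above and away from zero. By \eqref{tri},
\[
\cL f=4C_1f\,(G_i+2C_1|z_i|^2)\ge4C_1^2f\,(|z_i|^2-1).
\]
It\^o's formula and localization bound $\E[\int_\tau^T|z_i|^2\dif s\mid\mathcal F_\tau]$, uniformly over stopping times $\tau$ and initial points. Thus the integrals of $p,q,u,\phi$ against $W$ are BMO martingales with uniformly bounded norms.

We use three facts from \cite{K94}. The stochastic exponential of a continuous BMO martingale is a martingale. The associated Girsanov transform preserves BMO, with constants depending only on the BMO norm of that martingale. All moments of the quadratic variation of a BMO martingale are bounded in terms of its norm. These facts give the hypotheses of Theorem \ref{ver}(2), so we have an equilibrium.

\emph{Step 6. Uniqueness.} Under the additional assumptions, Steps 3 and 4 apply to any bounded classical solution, with constants independent of the location. Every such solution therefore has a bounded gradient. Along $Y$, two of them solve the same backward equation, whose generator is Lipschitz on the range of their gradients. Hence they coincide, and Theorem \ref{ver}(1) completes the proof.\qed

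\section{Proof of Theorem \ref{heston}}\label{AppC}

Let $[0,\tau^*)$ be the maximal interval of existence of \eqref{ric}, and put $\tau=T-t$. By \eqref{Gv} and \eqref{Gh}, the functions
\begin{equation}\label{aff}
v=A(\tau)y+\kappa\delta\int_0^\tau A(s)\dif s,\qquad h=H(\tau)y+\kappa\delta\int_0^\tau H(s)\dif s
\end{equation}
solve \eqref{low} for $\tau<\tau^*$. By \eqref{Gd}, $D=A-H$ satisfies
\begin{equation}\label{D}
D'=-\kappa D-\frac{\sigma^2}2(\beta_0\rho_0^2+\beta_Y\rho^2)D^2+\frac{\beta_0-\gamma}2k^2+\frac{\beta_Y-\gamma}2\rho^2\sigma^2H^2 .
\end{equation}
View the equation for $H$ as a linear equation with source $\gamma k^2$, and note that $k(0)\ne0$. In the equation for $A$, drop the last two terms, which are nonpositive. For all parameters and $0<\tau<\tau^*$, this gives
\begin{equation}\label{HA}
H(\tau)>0,\qquad A(\tau)\le\frac{\xi^2}{2\beta_0}\int_0^\tau e^{-(\kappa+\rho_0\sigma\xi)s}\dif s .
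\end{equation}

\emph{Proof of (1).} The last two terms of \eqref{D} are nonnegative and the others are multiples of $D$. Hence $D\ge0$. Together with \eqref{HA}, this bounds $A$ and $H$ on bounded intervals, so $\tau^*=\infty$.

The feedbacks $u,\phi$ and the functions $p,q$ are $\sqrt y$ times smooth functions of $t$. After the change of drift by $\phi$, the factor solves a square-root equation with the same constant term $\kappa\delta$ and a bounded time-dependent reversion rate. It neither explodes nor reaches zero, so the stochastic exponential is a martingale. Under $\mathbb Q^\phi$, all moments of $\sup_sY(s)$ are locally bounded in the initial point. Theorem \ref{ver}(2) applies.

\emph{Proof of (2).} We first show that \emph{there is no equilibrium if $\rho_0\ne0$ and $\tau^*\le T$.} Suppose that there is one, with functions $v,h$. The functions $p=B^{-1}\phi-u$ and, by \eqref{K}, $q^S$ are $O(1+\sqrt y)$. So is $q$, because $|q^S|=|\rho_0||q|$. Integrating in $y$ from $y=1$ gives $|v|+|h|\le C(1+y)$.

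Fix $t_0>T-\tau^*$, and let $U$ be the difference between $(v,h)$ and \eqref{aff} on $[t_0,T]$. The generators are quadratic in $(\lambda,p,q)$, so $|\cL U|\le C\sqrt{1+y}\,|\Sigma^\top\nabla U|$. By It\^o's formula,
\[
\exp\Big(C^2\int_t^s(1+Y(s'))\dif s'\Big)\,|U(s,Y(s))|^2
\]
is a local $\mathbb P$-submartingale. There is $s_0>0$ such that $\exp(2C^2\int_t^{t+s_0}Y\dif s)$ is integrable from every initial point, and $\sup_sY(s)$ has all moments. So the process is a true submartingale on intervals of length at most $s_0$. Starting from $U(T,\cdot)=0$ and moving backward, we get $U=0$ on $[t_0,T]$. Hence
\[
(A,H)(T-t)=(v,h)(t,2)-(v,h)(t,1)
\]
stays bounded as $t\downarrow T-\tau^*$. This contradicts the maximality of $\tau^*$.

It remains to find a market with $\rho_0\neq0$ and $\tau^*<\infty$. Take $\sigma=\xi=1$ and $\rho_0\in(-1,-\frac34]$. The parameter $\delta$ does not enter \eqref{ric}, so we can choose it last, with $2\kappa\delta\ge1$. The constants below do not depend on $\rho_0$.

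\emph{Case 1: $\gamma>\beta_0$.} Since $1=\Gamma k+\beta_0\rho_0D$, there is $c>0$ such that
\[
\tfrac12\beta_0\rho_0^2D^2+\tfrac12(\gamma-\beta_0)k^2\ge3c(1+D^2)\qquad\text{for all }D .
\]
Take $\kappa=c$ and $\tau_1=\pi/(2c)$, and suppose that $\tau^*>\tau_1$. By \eqref{HA}, on $[0,\tau_1]$ we have
\[
0\le H=A-D\le\frac{\tau_1e^{\tau_1}}{2\beta_0}+|D| .
\]
If $\rho$ is small enough, the last term of \eqref{D} is therefore at most $c(1+D^2)$. So is the term $-\kappa D$. Thus $D'\le-c(1+D^2)$, which gives $\arctan D(\tau_1)\le-\pi/2$. This is impossible.

\emph{Case 2: $\beta_Y<\gamma\le\beta_0$.} Take $\kappa=\frac14$ and suppose that $\tau^*=\infty$. After expanding $k^2$, the coefficient of $D^2$ in the first three terms of \eqref{D} is at most
\[
-\tfrac12\beta_0\rho_0^2\Big(1-\frac{\beta_0(\beta_0-\gamma)}{\Gamma^2}\Big)<0 .
\]
Hence there are $c,C>0$ such that
\begin{equation}\label{case2}
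D'\le C-cD^2-\tfrac12(\gamma-\beta_Y)\rho^2H^2 .
\end{equation}
In particular $D\le\bar D:=\sqrt{C/c}$. Let $\rho$ be so small that $\beta_Y\rho^2\bar D\le\frac14$. Since $-(\kappa+\rho_0)\ge\frac12$ and $A\le H+\bar D$, we have
\[
H'\ge H\big(\tfrac14-\beta_Y\rho^2H\big).
\]
As $H>0$, eventually $H\ge1/(8\beta_Y\rho^2)$. From then on, the last term of \eqref{case2} is at most $-(\gamma-\beta_Y)/(128\beta_Y^2\rho^2)$. For small $\rho$ this is below $-C-c$. So $D'\le-c(1+D^2)$ on a half-line, which is impossible.\qed

\section{Proof of Theorem \ref{seek}}\label{AppD}

\emph{Proof of (1).} In an uncorrelated market, $p^S=q^S=0$ for both priors. So \eqref{foc} gives $u=\lambda/\Gamma$, and \eqref{up} becomes
\begin{align*}
\cL\ol v+\frac{2\Gamma+\beta_0-\gamma}{2\Gamma^2}|\lambda|^2+\frac{\beta_Y}2|\ol p|^2-\frac\gamma2|\ol q|^2&=0,\\
\cL\ol h+\frac{\Gamma+\beta_0}{\Gamma^2}|\lambda|^2+\beta_Y\,\ol p\cdot\ol q&=0 .
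\end{align*}
Let $f=\beta_Y\ol v+\mathrm i\omega\ol h$. With the bilinear dot product on $\mathbb C^n$,
\[
\tfrac12\,\Sigma^\top\nabla f\cdot\Sigma^\top\nabla f
=\beta_Y\Big(\frac{\beta_Y}2|\ol p|^2-\frac\gamma2|\ol q|^2\Big)+\mathrm i\omega\,\beta_Y\,\ol p\cdot\ol q .
\]
Hence \eqref{up} is equivalent to
\begin{equation}\label{CH}
\cL e^f+\zeta|\lambda|^2e^f=0,\qquad f(T,\cdot)=0 .
\end{equation}
In the same way, \eqref{low} is equivalent to \eqref{CH} for the two real functions $f_\pm=-\beta_Y\ul v\pm\omega\ul h$, with $\zeta$ replaced by
\[
\zeta_\pm=-\frac{\beta_Y(2\Gamma-\beta_0-\gamma)}{2\Gamma^2}\pm\frac{\omega(\Gamma-\beta_0)}{\Gamma^2}.
\]

Suppose that an equilibrium exists. Dropping the variance and part of the penalty from $\ol J$ gives
\[
\ol v(t,y)\le\E^{\ol\phi}_{t,y}\int_t^T\Big(u\cdot\lambda-u\cdot\ol\phi^S-\frac{|\ol\phi^S|^2}{2\beta_0}\Big)\dif s
\le T\sup\Big(u\cdot\lambda+\frac{\beta_0}2|u|^2\Big).
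\]
So $e^f$ is a bounded solution of \eqref{CH}, and the Feynman--Kac formula gives $M(T-t,y)=e^{f(t,y)}$. In particular $M$ has no zero.

Conversely, suppose that $|M|$ is bounded away from zero. The function $M(T-t,y)$ is a classical solution of the linear equation in \eqref{CH}. Its continuous logarithm
\[
f(t,y)=\int_0^{T-t}\frac{\partial_\tau M(\tau,y)}{M(\tau,y)}\dif\tau
\]
is therefore $C^{1,2}$ and satisfies \eqref{CH}. Define $M_\pm$ like $M$, with $\zeta_\pm$ in place of $\zeta$. These functions are positive and bounded away from zero, and we set $f_\pm(t,y)=\ln M_\pm(T-t,y)$. This gives a classical solution of \eqref{low}--\eqref{foc}.

The martingale part of $M(T-s,Y(s))$ is bounded, because $M$ and $\lambda$ are bounded. It is therefore in BMO, uniformly in the initial point. The same holds for $M_\pm$. Since $\nabla f=\nabla M/M$ and $\nabla f_\pm=\nabla M_\pm/M_\pm$, the integrals of $\ul p,\ul q,\ol p,\ol q$ against $W$ are uniformly in BMO. We conclude as in Step 5 of Appendix \ref{AppB}.

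\emph{Proof of (2).} For $\tau\le T$, the random variable $\exp(\zeta\int_0^\tau|\lambda|^2\dif s)$ lies in a deterministic sector of angle $\tau\Delta\operatorname{Im}\zeta\le\pi T/T^*<\pi$. Projecting on the axis of this sector gives
\[
|M(\tau,y)|\ge\exp\big(-|\operatorname{Re}\zeta|\,\|\lambda\|_\infty^2T\big)\cos\frac{\pi T}{2T^*}>0 .
\]
So part (1) applies.

\emph{Proof of (3).} Put $T_1=\min\{T,2T^*\}$, and extend $W^\perp$ to $[0,\infty)$. Starting from $y$, the factor is $Y(s)=e^{Ns}(y+I)-R(s)$, where
\[
I=\int_0^\infty e^{-Ns'}\dif W^\perp(s'),\qquad R(s)=\int_s^\infty e^{N(s-s')}\dif W^\perp(s').
\]
Both variables are centered Gaussian with variance $1/(2N)$. If $|R(s)|\le1$ and $|y+I|\ge2e^{-Ns}$, then $|Y(s)|\ge1$ and $Y(s)$ has the sign of $y+I$. Therefore
\[
\mathbb P\big(\lambda(Y(s))^2\ne l+\Delta\mathbf 1_{\{y+I>0\}}\big)\le\frac1{2N}+\min\big\{1,\,4e^{-Ns}\sqrt{N/\pi}\big\}.
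\]
The right-hand side does not depend on $y$, and its integral over $[0,T_1]$ tends to zero as $N\to\infty$. Let $P_N(y)=\mathbb P(y+I>0)$ and $F_N(\tau,y)=e^{-\zeta l\tau}M(\tau,y)$. Since the exponential function is Lipschitz on bounded sets,
\begin{equation}\label{two}
\sup_{\tau\le T_1,\;y\in\R}\Big|F_N(\tau,y)-\big(1-P_N(y)\big)-P_N(y)e^{\zeta\Delta\tau}\Big|\longrightarrow0 .
\end{equation}
The function $P_N$ is continuous and increasing, with $P_N(-1)\to0$ and $P_N(1)\to1$.

Follow $F_N$ around the boundary of the rectangle $[0,T_1]\times[-1,1]$. By \eqref{two}, up to reparametrization and a uniformly vanishing error, it traces the following closed curve, which does not depend on $N$.
\begin{itemize}
\item On the sides $\tau=0$ and $y=-1$, it stays at $1$.
\item On the side $y=1$, it follows $\tau\mapsto e^{\zeta\Delta\tau}$. The argument increases by $\pi T_1/T^*\in(\pi,2\pi]$.
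\item On the side $\tau=T_1$, it returns from $e^{\zeta\Delta T_1}$ to $1$ along the straight segment. This segment avoids $0$, and the argument increases along it by $2\pi-\pi T_1/T^*\in[0,\pi)$.
\end{itemize}
The curve avoids the origin and winds around it once. For large $N$, the same is true of $F_N$ on the boundary of the rectangle. Hence $F_N$, and so $M$, has a zero in the rectangle. By part (1), there is no equilibrium.\qed

\begin{thebibliography}{99}
\bibitem[Andersen and Piterbarg(2007)]{AP07} Andersen, L., Piterbarg, V., 2007. Moment explosions in stochastic volatility models. Finance and Stochastics 11, 29--50.
\bibitem[Basak and Chabakauri(2010)]{BC10} Basak, S., Chabakauri, G., 2010. Dynamic mean-variance asset allocation. Review of Financial Studies 23, 2970--3016.
\bibitem[Bensoussan and Frehse(2002)]{BF02} Bensoussan, A., Frehse, J., 2002. Smooth solutions of systems of quasilinear parabolic equations. ESAIM: Control, Optimisation and Calculus of Variations 8, 169--193.
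\bibitem[Bj\"ork et~al.(2017)]{BKM17} Bj\"ork, T., Khapko, M., Murgoci, A., 2017. On time-inconsistent stochastic control in continuous time. Finance and Stochastics 21, 331--360.
\bibitem[Caffarelli(1982)]{C82} Caffarelli, L.A., 1982. Regularity theorems for weak solutions of some nonlinear systems. Communications on Pure and Applied Mathematics 35, 833--838.
\bibitem[Cao et~al.(2025)]{CLWY25} Cao, Y., Liang, Z., Wang, S., Yu, X., 2025. Equilibrium portfolio selection under utility-variance analysis of log returns in incomplete markets. arXiv:2511.05861.
\bibitem[Chen and Shen(2019)]{CS19} Chen, L., Shen, Y., 2019. Stochastic Stackelberg differential reinsurance games under time-inconsistent mean-variance framework. Insurance: Mathematics and Economics 88, 120--137.
\bibitem[Frei and dos Reis(2011)]{FR11} Frei, C., dos Reis, G., 2011. A financial market with interacting investors: does an equilibrium exist? Mathematics and Financial Economics 4, 161--182.
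\bibitem[Ghirardato et~al.(2004)]{GMM04} Ghirardato, P., Maccheroni, F., Marinacci, M., 2004. Differentiating ambiguity and ambiguity attitude. Journal of Economic Theory 118, 133--173.
\bibitem[Guan et~al.(2022)]{GLS22} Guan, G., Liang, Z., Song, Y., 2022. A Stackelberg reinsurance-investment game under $\alpha$-maxmin mean-variance criterion and stochastic volatility. arXiv:2212.14327.
\bibitem[Guan et~al.(2024)]{GLX24} Guan, G., Liang, Z., Xia, Y., 2024. Robust mean-variance stochastic differential reinsurance and investment games under volatility risk and model uncertainty. arXiv:2412.09171.
\bibitem[Jackson(2022)]{J22} Jackson, J., 2022. On quasilinear parabolic systems and FBSDEs of quadratic growth. arXiv:2206.08334.
\bibitem[Kazamaki(1994)]{K94} Kazamaki, N., 1994. Continuous Exponential Martingales and BMO. Lecture Notes in Mathematics 1579, Springer.
\bibitem[Ladyzhenskaya et~al.(1968)]{LSU68} Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'tseva, N.N., 1968. Linear and Quasilinear Equations of Parabolic Type. American Mathematical Society.
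\bibitem[Li et~al.(2016)]{LLX16} Li, B., Li, D., Xiong, D., 2016. Alpha-robust mean-variance reinsurance-investment strategy. Journal of Economic Dynamics and Control 70, 101--123.
\bibitem[Li et~al.(2019)]{LLX19} Li, B., Luo, P., Xiong, D., 2019. Equilibrium strategies for alpha-maxmin expected utility maximization. SIAM Journal on Financial Mathematics 10, 394--429.
\bibitem[Li and Young(2022)]{LY22} Li, D., Young, V.R., 2022. Stackelberg differential game for reinsurance: mean-variance framework and random horizon. Insurance: Mathematics and Economics 102, 42--55.
\bibitem[Liang et~al.(2023)]{LXY23} Liang, Z., Xia, J., Yuan, F., 2023. Dynamic portfolio selection for nonlinear law-dependent preferences. arXiv:2311.06745.
\bibitem[Lieberman(1996)]{L96} Lieberman, G.M., 1996. Second Order Parabolic Differential Equations. World Scientific.
\bibitem[Maenhout(2004)]{M04} Maenhout, P.J., 2004. Robust portfolio rules and asset pricing. Review of Financial Studies 17, 951--983.
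\bibitem[Pol\'a\v{c}ik and \v{S}ver\'ak(2008)]{PS08} Pol\'a\v{c}ik, P., \v{S}ver\'ak, V., 2008. Zeros of complex caloric functions and singularities of complex viscous Burgers equation. Journal f\"ur die reine und angewandte Mathematik 616, 205--217.
\bibitem[Pun(2018)]{P18} Pun, C.S., 2018. Robust time-inconsistent stochastic control problems. Automatica 94, 249--257.
\bibitem[Wang(2026)]{W26} Wang, S., 2026. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762.
\bibitem[Xing and \v{Z}itkovi\'c(2018)]{XZ18} Xing, H., \v{Z}itkovi\'c, G., 2018. A class of globally solvable Markovian quadratic BSDE systems and applications. Annals of Probability 46, 491--550.
\bibitem[Yan et~al.(2020)]{YHPW20} Yan, T., Han, B., Pun, C.S., Wong, H.Y., 2020. Robust time-consistent mean-variance portfolio selection problem with multivariate stochastic volatility. Mathematics and Financial Economics 14, 699--724.
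\end{thebibliography}
\end{document}
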